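# Penny Wise, Log Foolish: Hardness and Approximation Algorithms for Stochastic Single-Sink Buy-at-Bulk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage stochastic single-sink network design with an explicit list of scenarios, unit demands, and cables that have a fixed and an incremental cost. Gupta, Ravi and Sinha (FOCS 2004) introduced the version with one cable type per stage and announced a constant-factor approximation. We show that its approximability on $n$-vertex graphs is in fact $\Theta(\log n/\log\log n)$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. The same threshold holds with two cable types when one factor inflates all costs of the second-stage cables. In contrast, when the two stages differ only by a scenario-dependent factor on the fixed costs, we give a constant-factor approximation for any number of cable types. Both algorithms are randomized.

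## 1. Introduction

A planner who faces uncertain demand can lay some cable today and the rest, at other prices, once the demand is known. With known demand, single-sink network design has constant-factor approximations under arbitrary economies of scale [11, 13, 23]. With uncertain demand and no routing costs, it becomes the stochastic Steiner tree problem, which also has constant-factor approximations [14, 16]. Gupta, Ravi and Sinha [16] took up the combination of the two. We show that a constant factor survives this combination under one natural pricing rule and is lost under others.

### 1.1. Stochastic single sink network design

The input is a connected graph on $n$ vertices, with edge lengths $c_e\ge0$ and a root $r$. A *cable type* is a pair $(\sigma,\delta)$ of nonnegative numbers. Installing it on $e$ costs $\sigma c_e$, and each unit of flow that uses it pays $\delta c_e$. A *menu* is a nonempty finite list of types.

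We are given a first-stage menu with $K$ types and a list of scenarios. Scenario $k$ has a probability $p_k>0$, a terminal set $S_k$, and its own *recourse* menu. A solution installs first-stage cables. For each $k$, it also installs recourse cables and routes one unit from every terminal of $S_k$ to $r$, choosing an installed cable on each edge of the route. The objective is the first-stage installation cost plus the expected cost of recourse installation and routing.

In the *single-cable problem* of [16], the first-stage menu is $\{(\sigma^0,\delta^0)\}$ and the menu of scenario $k$ is $\{(\sigma^k,\delta^k)\}$. Let $\kappa\in[1,\infty]$ be the least number such that $\delta^0\le\kappa\delta^k$ for all $k$. An approximation algorithm may be randomized; it runs in polynomial time and its guarantee is on the expected cost.

**Theorem 1** *(a) For some constant $c>0$, the single-cable problem has no $(c\log n/\log\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.*

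*(b) For every fixed integer $g>25$, instances with $\kappa=g$ have no $(g/25)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Both parts are tight up to constant factors.

**Theorem 2** *With $K$ first-stage types and arbitrary recourse menus, there is an $O(K\log n/\log\log n)$-approximation. The single-cable problem also has an $O(\kappa)$-approximation.*

### 1.2. Many cable types

Call an instance *proportional* if scenario $k$ offers the types $(\lambda_k\sigma,\delta)$, where $(\sigma,\delta)$ ranges over the first-stage menu and $\lambda_k\ge0$. Thus the price of installing a cable changes, but the price of using it does not depend on when it was installed.

**Theorem 3** *Proportional instances have an $O(1)$-approximation, for any number of cable types. This remains true if scenario $k$ also multiplies the incremental costs of all cables, from both stages, by some $\mu_k>0$.*

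The most common convention in stochastic optimization makes everything bought in the second stage $\lambda$ times dearer. This small change from Theorem 3 brings the hardness back.

**Theorem 4** *Both parts of Theorem 1 hold for instances with two first-stage types $(\sigma,\delta)$ in which every scenario offers the types $(\lambda\sigma,\lambda\delta)$. In part (b), read $\lambda=g$ for $\kappa=g$.*

This is also tight. Theorem 2 applies with $K=2$. Buying nothing in the first stage and running a deterministic-demand algorithm in each scenario gives ratio $O(\lambda)$ for $\lambda\geq 1$.

### 1.3. Bounding the risk

The risk-bounded problem of [16] places one budget on the first stage and one on each scenario, the latter including its routing cost.

**Corollary 5** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for the single-cable problem can, whenever the budgets are feasible, return a solution that exceeds each of them by at most a constant factor.*

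### 1.4. Our techniques

1. In the hard instances, a recourse cable is worth buying only where many terminals meet, and they must reach the meeting point on first-stage cables. Each first-stage edge has to be useful in many scenarios, yet the edges of other scenarios must offer no shortcuts. We arrange this in $\mathbb F_q^3$. Each edge takes a random step along a line, and each scenario occupies a plane. A line lies in many planes, but a short path that leaves a plane almost never returns to it.

2. The algorithms sample terminals at one rate per cable type and build the first stage on the samples of randomly chosen scenarios. The difficulty is that a scenario's own aggregation points may be much closer than those of the first stage. For Theorem 2 we reach them through a light spanner. For Theorem 3 the scenario rebuilds the network around them, and a Voronoi argument charges this to the first-stage tree.

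### 1.5. Relation to the earlier claims

Theorems 2 and 3 of [16] assert a constant factor for the single-cable problem and for its risk-bounded version, and the case $\delta^k<\delta^0$ is explicitly included. By Theorem 1 and Corollary 5, these assertions fail unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The gap is in Section 4.1 of [16]. The integer program there admits only routes that use recourse cables first and first-stage cables afterwards, and this restriction can be costly. Attach $\tau$ terminals by unit edges to a vertex at distance $\sqrt\tau$ from $r$. Take one scenario, first-stage type $(0,1)$, and recourse type $(\sqrt\tau,0)$. Using first-stage cables on the unit edges and one recourse cable to $r$ costs $2\tau$. Under the restriction, each terminal pays at least $\sqrt\tau$.

Nothing here contradicts the Steiner tree results of [16]. We refer throughout to the conference paper and make no claim about the formulation in the journal version [17].

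## 2. Related Work

**Approximation algorithms for stochastic optimization:** Building the first stage on sampled scenarios is the boosted sampling method of Gupta, Pál, Ravi and Sinha [14], extended to scenario-dependent inflation in [15]. Our use of spanning-tree cost shares comes from there. Stochastic Steiner problems are known to become hard when the metric changes between the stages [12, 21]. In our instances all prices are multiples of a single metric. We know of no earlier superconstant hardness for the problem of Section 1.1, and no earlier constant factor for proportional instances with arbitrary menus.

**Deterministic models for network design:** Rounding a menu and aggregating demand one type at a time goes back to [11, 23], and aggregating at sampled terminals to [13]. Light approximate shortest-path trees [18] are used in [10, 16], and light spanners were applied to single-cable design by Mansour and Peleg [19]. Tree embeddings [3, 7] give a routine $O(\log n)$-approximation for our general problem, because on a tree the routes are forced and each edge can be optimized separately. For nonuniform buy-at-bulk with $h$ pairs, Gholami and Hajiaghayi [9] recently obtained the ratio $O(\log h)$.

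**Hardness of network design:** Andrews [1] proved $\Omega(\log^{1/4-\epsilon}n)$ hardness for uniform *multicommodity* buy-at-bulk. Chuzhoy et al. [5] proved $\Omega(\log\log n)$ hardness for the *nonuniform* single-sink problem. Combining label cover with a random graph that has few unintended short paths is an idea from [1]; see also [6]. Our graph resembles a random lift, with its random choices confined to lines so that the planar scenarios survive.

## 3. Hardness of approximation

### 3.1. Label cover

A label cover instance has a simple biregular bipartite graph on $A\cup B$, with degree $D$ on $A$ and degree $D'$ on $B$. It has alphabets $\Sigma,\Sigma'$ with $|\Sigma'|\le|\Sigma|=R$, and a map $\pi_{ab}:\Sigma\to\Sigma'$ for each edge. Its *value* is the largest fraction of edges with $\pi_{ab}(\ell_a)=\ell_b$, over all labelings $\ell$. We write $N(\cdot)$ for neighborhoods in this graph.

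We use the following standard consequence of the PCP theorem and parallel repetition [2, 8, 22]. For $0<\epsilon<1/2$, a 3SAT formula of size $\nu$ can be converted in time $\nu^{O(\log(1/\epsilon))}$ into an instance with $R,D,D'\le\epsilon^{-O(1)}$. The value is 1 if the formula is satisfiable, and at most $\epsilon$ otherwise.

Fix an integer $g\ge2$ and put $\epsilon=10^{-4}g^{-4}$. Replacing every vertex on one side by the same number of copies preserves the value. So we may assume that
$$D\ge 2\cdot10^4g^4R^4,\qquad D'=g^2h\ \text{ for an integer }h,$$
while $R,D,D'$ remain $g^{O(1)}$.

### 3.2. The construction

**(1) Directions** Let $\Delta=\max\{RD+D,\,RD'\}$, and let $q$ be a prime between $400(2\Delta)^{2g}$ and twice that number. A *direction* is a vector $(1,t,t^2)\in\mathbb F_q^3$. Any three distinct directions are linearly independent.

Give each $b\in B$ a direction $v_b$, so that vertices with a common neighbor get different directions. Greedy coloring needs at most $DD'$ directions. Let $\Phi$ be a set of $RD$ further directions.

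**(2) Vertices** Apart from $r$, each vertex has a *position* $z\in\mathbb F_q^3$. There are three kinds:

- *sources* $(a,\phi,z)$, for $a\in A$ and $\phi\in\Phi$;
- *ports* $(a,\ell,z)$, for $a\in A$ and $\ell\in\Sigma$;
- *hubs* $(b,\ell',i,z)$, for $b\in B$, $\ell'\in\Sigma'$ and $i\in[h]$.

**(3) Edges** All random choices below are independent.

- For each $a,\phi,\ell$ and each line parallel to $\phi$, choose a uniform permutation $\psi$ of the line. For each $z$ on the line, join $(a,\phi,z)$ to $(a,\ell,\psi(z))$. These *access edges* have length 1 and direction $\phi$.
- For each port $x=(a,\ell,z)$ and each $b\in N(a)$, choose a uniform $i\in[h]$ and a uniform $z'$ on the line through $z$ parallel to $v_b$. Join $x$ to $(b,\pi_{ab}(\ell),i,z')$, which we call its *$b$-hub*. These *hub edges* have length 1 and direction $v_b$.
- Join every hub to $r$ by an edge of length $g$.

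Each port has exactly one access edge in each direction of $\Phi$. The number of sources is $M=|A|RDq^3$, and this is also the number of hub edges. Passing to the metric completion would not change the optimum, since any cable can be laid along a shortest path.

**(4) Scenarios and prices** There is one scenario for each triple $(b,\phi,\Pi)$, where $b\in B$, $\phi\in\Phi$, and $\Pi$ is an affine plane parallel to both $v_b$ and $\phi$. All scenarios are equally likely. The terminals of $(b,\phi,\Pi)$ are the $\tau=D'q^2$ sources $(a,\phi,z)$ with $a\in N(b)$ and $z\in\Pi$. The cable types are
$$(\sigma^0,\delta^0)=(\tau/M,\,1),\qquad(\sigma^k,\delta^k)=(g,\,1/g).$$

A *request* is a scenario together with one of its terminals. Requests correspond bijectively to tuples $(a,b,\phi,z)$ in which $ab$ is a label cover edge.

### 3.3. Satisfiable formulas

**Lemma 6** *If the value is 1, some solution pays $2\tau$ in the first stage and $4\tau$ in every scenario.*

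**Proof:** Fix a labeling that satisfies all edges. In the first stage, buy all hub edges, and for each source $(a,\phi,z)$ buy its access edge to the port with label $\ell_a$. These $2M$ edges cost $2\tau$.

In scenario $(b,\phi,\Pi)$, every terminal now has a two-edge path to a hub $(b,\ell_b,i,z')$ with $z'\in\Pi$. There are $hq^2=\tau/g^2$ such hubs, so buying their root edges costs $\tau$. Each terminal then pays $1+1+1$ for routing. □

### 3.4. Unsatisfiable formulas

Fix a request with scenario $(b,\phi,\Pi)$. An access or hub edge is *transversal* if its direction is neither $\phi$ nor $v_b$. Such a direction is not parallel to $\Pi$. The request is *exposed* if its terminal is the start of a simple path that avoids $r$, has at most $2g$ edges, and ends with a transversal edge at a position in $\Pi$.

**Lemma 7** *With probability at least $0.95$, at most a $0.1$ fraction of the requests are exposed.*

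**Proof:** Give each potential edge a weight equal to its probability of being present. This is $1/q$ for an access edge and $1/(qh)$ for a hub edge. The total weight is $R$ at a source, $RD+D$ at a port, and at most $RD'$ at a hub. So it is at most $\Delta$ at every vertex other than $r$.

Conditioned on the presence of fewer than $2g$ other edges, an edge is present with probability at most twice its weight, because $q\ge4g$.

The potential edges at a vertex fall into bundles of $q$ edges of equal weight and direction, whose far ends occupy each position on a line once. A line in a transversal direction meets $\Pi$ exactly once. Hence the transversal edges from any vertex into $\Pi$ have total weight at most $\Delta/q$.

Summing over paths, a fixed request is exposed with probability at most $\sum_{t=1}^{2g}(2\Delta)^t/q\le1/200$. Markov's inequality finishes the proof. □

Now fix $\phi\in\Phi$ and a set $J$ of ports. Let $m_a$ be the number of ports $(a,\cdot,\cdot)$ in $J$, divided by $q^3$. Let $m_b$ be the average of $m_a$ over $a\in N(b)$. Relative to $J$, a request $(a,b,\phi,z)$ is

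- *light* if $m_a\le10g$ and $m_b\le10g$;
- *linked* if its terminal is adjacent to a port of $J$ that shares its $b$-hub with another port of $J$.

**Lemma 8** *Suppose the value is at most $\epsilon$. With probability at least $0.95$, for every $\phi$ and every $J$, at most a $0.12$ fraction of the requests with direction $\phi$ are both light and linked.*

**Proof:** Condition on the access edges, and fix $\phi$ and $J$. Means $\bar f$, inner products and norms of functions on $\mathbb F_q^3$ refer to the uniform probability measure.

Let $f_{a\ell}(z)$ indicate whether $(a,\ell,z)\in J$. Let $T_b$ be the operator that averages a function along lines parallel to $v_b$. Put
$$y_{b\ell'}=\frac1{D'}\sum_{a\in N(b)}\ \sum_{\ell:\,\pi_{ab}(\ell)=\ell'}T_bf_{a\ell}.$$
Then $0\le y_{b\ell'}\le R$ and $T_by_{b\ell'}=y_{b\ell'}$.

Consider a port $(a,\ell,z)$ and a vertex $b\in N(a)$. At most $D'q\,y_{b,\pi_{ab}(\ell)}(z)$ other ports of $J$ can choose the same $b$-hub, and each does so with probability $1/(qh)$. So the port shares its $b$-hub with another port of $J$ with probability at most $g^2y_{b,\pi_{ab}(\ell)}(z)$.

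For each $\ell$, the access edges match the ports $(a,\ell,\cdot)$ bijectively with the sources $(a,\phi,\cdot)$. Hence the expected fraction of requests that are light and linked is at most
$$g^2\,\mathbf E_{ab}\Big[\mathbf 1_{\rm light}\sum_\ell\langle f_{a\ell},\,y_{b,\pi_{ab}(\ell)}\rangle\Big],\tag{1}$$
where $ab$ is a uniform label cover edge. Each inner product satisfies
$$\langle f,y\rangle=\langle T_bf,y\rangle\le\bar f\,\bar y+R\,\|T_bf-\bar f\|.\tag{2}$$

*The first term of (2).* We have $\sum_\ell\bar f_{a\ell}=m_a$ and $\sum_{\ell'}\bar y_{b\ell'}=m_b$. So we can label the vertices independently, such that each $a$ with $m_a\le10g$ receives $\ell$ with probability at least $\bar f_{a\ell}/(10g)$, and each $b$ with $m_b\le10g$ receives $\ell'$ with probability at least $\bar y_{b\ell'}/(10g)$. This labeling satisfies at most an $\epsilon$ fraction of the edges. The first term therefore contributes at most $g^2\cdot100g^2\epsilon=0.01$ to (1).

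*The second term of (2).* The operator $T_b$ keeps the Fourier coefficients at frequencies orthogonal to $v_b$ and sets the others to zero. A nonzero frequency is orthogonal to at most two directions, and the directions $v_b$ for $b\in N(a)$ are distinct. By Parseval's identity,
$$\sum_{b\in N(a)}\|T_bf_{a\ell}-\bar f_{a\ell}\|^2\le2\|f_{a\ell}\|^2\le2.$$
By Cauchy–Schwarz, the second term contributes at most $g^2R^2\sqrt{2/D}\le0.01$ to (1).

*Concentration.* There are $|A|Dq^3$ requests with direction $\phi$. The number that are light and linked is a function of $|A|RDq^3$ independent hub choices. Changing one choice affects at most three requests: that of the port that moves, one at its old hub, and one at its new hub. By the bounded differences inequality [20], the fraction exceeds its mean by $0.1$ with probability at most
$$\exp\big(-|A|Dq^3/(450R)\big)\le\exp(-4|A|Rq^3).$$
There are at most $q\,2^{|A|Rq^3}$ pairs $(\phi,J)$, so a union bound completes the proof. □

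**Lemma 9** *If the conclusions of Lemmas 7 and 8 hold, every solution costs at least $g\tau/4$.*

**Proof:** We may assume that the first stage costs at most $g\tau$, so it buys at most $gM$ access edges. Let $J_\phi$ be the set of ports whose access edge in direction $\phi$ is bought. Judge each request with direction $\phi$ relative to $J_\phi$.

Over a uniform request, both $m_a$ and $m_b$ have mean at most $g$. So at most a $0.2$ fraction of the requests are not light. Call a request *isolated* if it is neither linked nor exposed. The isolated fraction is at least $1-0.2-0.12-0.1=0.58$.

We claim that in the first-stage network, an isolated terminal of $(b,\phi,\Pi)$ is at distance at least $2g$ from every other terminal of that scenario. Suppose there is a shorter simple path. It avoids $r$, so it has fewer than $2g$ edges. There are two cases.

- The path has a transversal edge. The last such edge ends in $\Pi$, since the later edges are parallel to $\Pi$ and the path ends in $\Pi$. Then the request is exposed.
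- All its edges have direction $\phi$ or $v_b$. A port $(a,\cdot,\cdot)$ with $a\in N(b)$ has exactly two such edges, namely one access edge and the edge to its $b$-hub. So the path begins with the terminal, a port $x$, the $b$-hub of $x$, a port $x'\ne x$, and a source. Both $x$ and $x'$ lie in $J_\phi$, so the request is linked.

Both cases are contradictions, which proves the claim.

Now consider the route of an isolated terminal, and its longest initial segment on first-stage cables. If this segment has length at least $g$, the terminal pays at least $g$ for routing. Otherwise the segment does not reach $r$, so it stops at an endpoint of a recourse cable. By the claim, no two isolated terminals of one scenario stop at the same vertex in this way.

A recourse cable has two endpoints and costs at least $g$. So each scenario pays at least $g/2$ per isolated terminal, and the expected cost is at least $0.58\,\tau\cdot g/2\ge g\tau/4$. □

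### 3.5. Putting it together

**Proof of Theorem 1 and Corollary 5:** A satisfiable formula always gives optimum at most $6\tau$. An unsatisfiable one gives optimum at least $g\tau/4$ with probability at least $0.9$.

In the satisfiable case, a $(g/25)$-approximation returns a solution cheaper than $g\tau/4$ with probability at least $1/25$, by Markov's inequality. A constant number of runs therefore decides 3SAT with bounded error.

The size of the instance and the time to build it are $\nu^{O(\log g)}g^{O(g)}$. For fixed $g$ this is polynomial, which proves part (b). For $g=\lceil\log\nu\rceil$ it is $\nu^{O(\log\log\nu)}$. Then $\log n=O(g\log g)$, so $g=\Omega(\log n/\log\log n)$, which proves part (a).

For the corollary, use budget $2\tau$ in the first stage and $4\tau$ in each scenario. These budgets are feasible in the satisfiable case. When Lemma 9 applies, every solution exceeds one of them by a factor of at least $g/24$, and $g$ can be any constant. □

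**Proof of Theorem 4:** Take $Q=100g\tau$ identical copies of the graph, sharing only $r$. The scenario is uniform among the scenarios of all copies. Let $\lambda=g$, and offer in the first stage a *thin* type $(\tau/(QM),1)$ and a *thick* type $(1,g^{-2})$.

The thick recourse type is $(g,1/g)$. So the solution of Lemma 6, installed in every copy, again costs $6\tau$.

Conversely, suppose the conclusions of Lemmas 7 and 8 hold, and the first stage costs at most $g\tau$. At most 1% of the copies contain a thick first-stage cable. The thin first-stage cables occupy at most $gM$ access edges per copy on average. Counting as in Lemma 9, at least a $0.57$ fraction of the requests are isolated and lie in a copy with no thick first-stage cable.

For these requests, the argument of Lemma 9 has one new case: the initial segment may be followed by a thin recourse cable. That cable charges the terminal at least $g$ for routing. So the bound $g\tau/4$ still holds, and we conclude as above. □

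## 4. Sampling, and the proportional case

### 4.1. Preliminaries

Let $d$ be the shortest-path metric. We allow cables between any two vertices. Let $\mathrm{mst}(X\mid Y)$ be the length of a minimum spanning tree of $X\cup Y$ with $Y$ contracted to a point, and let $\mathrm{mst}(X)=\mathrm{mst}(X\mid\{r\})$. This quantity does not increase when $Y$ grows. It is at most $2c(F)$ for any edge set $F$ that joins every point of $X$ to $Y$.

**Theorem 10** *(Khuller, Raghavachari and Young [18]) Given $X$ and a nonempty $Y$, one can find in polynomial time a forest of length at most $2\,\mathrm{mst}(X\mid Y)$ in which each $x\in X$ has a path to $Y$ of length at most $3d(x,Y)$.*

We call this forest a *LAST from $X$ to $Y$*.

### 4.2. Steps common to both algorithms

**(1) Rounding the menus** Round positive fixed costs up to powers of 2 and positive incremental costs up to powers of 64, and discard dominated types. In a proportional instance, do this to the first-stage menu and then rescale by each $\lambda_k$. This loses a factor of at most 64.

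In each menu, listed by decreasing incremental cost, the fixed cost now at least doubles from one type to the next. Let $(\sigma_i,\delta_i)$, for $1\le i\le K$, be the first-stage types in this order. Put $\sigma_{K+1}=\infty$.

**(2) Levels** Fix a scenario $k$; we omit this index when it is clear. Let $\beta_1>\dots>\beta_m$ be the incremental costs that occur in its menu or in the first-stage menu. Then $\beta_{j+1}\le\beta_j/64$. For each *level* $j$, define:

- $i(j)$, the least $i$ with $\delta_i\le\beta_j$, or $K+1$ if there is none;
- $P_j$, the minimum of $\sigma_{i(j)}$ and of $p_k\sigma$ over all recourse types $(\sigma,\delta)$ with $\delta\le\beta_j$;
- $\theta_j=\min\{1,\,p_k\beta_{j-1}/P_j\}$, where $\theta_j=1$ if $j=1$ or $P_j=0$.

A *level-$j$ cable* is a cable that attains the minimum in $P_j$, installed in the corresponding stage. It adds $P_j$ per unit length to the objective, and its incremental cost is at most $\beta_j$.

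**(3) Sampling and promotion** For each pair $(k,j)$, form a set $X_{kj}$ by keeping each terminal of $S_k$ independently with probability $\theta_{kj}$.

If $i(k,j)\le K$, *promote* the pair with a probability $w_{kj}\in[0,1]$ that satisfies $P_{kj}=w_{kj}\sigma_{i(k,j)}$. Other pairs are never promoted. We require only that, for each $i$, the samples and promotion coins of the pairs with $i(k,j)=i$ be mutually independent.

Let $U_i$ consist of $r$ and the samples of the promoted pairs with $i(k,j)=i$. Define
$$V_i=\bigcup_{i'\ge i}U_{i'},\qquad Y_{kj}=X_{kj}\cup V_{i(k,j)},\qquad Y_{k,m+1}=\{r\}.$$
Note that $V_{K+1}=\{r\}$ and $S_k\subseteq Y_{k1}$. Let $C=1$ for proportional instances and $C=K$ otherwise.

**Lemma 11** *Each of the following has expectation $O(C)\cdot\mathrm{OPT}$:*
$$\text{(a) }\sum_{i\le K}\sigma_i\,\mathrm{mst}(V_i),\qquad\text{(b) }\sum_{k,j}P_{kj}\,\mathrm{mst}(X_{kj}\mid V_{i(k,j)}),\qquad\text{(c) }\sum_{k,j}p_k\beta_{kj}\sum_{t\in S_k}d(t,Y_{k,j+1}).$$

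**Proof:** Fix an optimal solution with simple routes. Let $x_e^k$ be the number of routes of scenario $k$ that use $e$. Let $F_i$ be the set of edges that carry a first-stage cable of type at least $i$. Since fixed costs double, $\sum_{i\le K}\sigma_ic(F_i)\le2\,\mathrm{OPT}$. Define
$$L_{kj}=P_{kj}\sum_{e\notin F_{i(k,j)}}c_e\min\{1,\theta_{kj}x^k_e\}.$$

We first show that $\sum_{k,j}L_{kj}=O(C)\cdot\mathrm{OPT}$. Fix $k$ and an edge $e$ with $x=x_e^k>0$, and count per unit length. Among the cables on $e$ in this scenario, take one whose incremental cost $\beta_{j^*}$ is least.

- The levels $j>j^*$ contribute at most $\sum_{j>j^*}p_k\beta_{j-1}x\le2p_k\beta_{j^*}x$. This is at most twice what routing on $e$ in scenario $k$ adds to the objective.
- If the cable is from the first stage, then $e\in F_{i(j)}$ for all $j\le j^*$, and these levels contribute nothing.
- Otherwise it is a recourse cable with some fixed cost $\sigma$, and $P_j\le p_k\sigma$ for all $j\le j^*$. Those levels $j\le j^*$ for which $\beta_j$ occurs in the recourse menu contribute at most $2p_k\sigma$ in total, by doubling. There are at most $K$ other levels, and none in a proportional instance.

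Summing over $e$ and $k$ gives the bound.

(a) Let $i\le K$. The set $F_i$, together with the optimal routes of the terminals in promoted samples, joins $U_i$ to $r$. A pair $(k,j)$ adds a given edge $e$ with probability at most $w_{kj}\min\{1,\theta_{kj}x_e^k\}$. Thus
$$\sigma_i\,\mathbf E\,\mathrm{mst}(U_i)\le2\sigma_ic(F_i)+2\sum_{(k,j):\,i(k,j)=i}L_{kj}.\tag{3}$$
Now use $\mathrm{mst}(V_i)\le\sum_{i'\ge i}\mathrm{mst}(U_{i'})$ and the doubling of the $\sigma_i$.

(b) For a pair $a=(k,j)$, let $U^{-a}$ be the set $U_{i(a)}$ formed without the pair $a$. Let $G_a=P_a\,\mathbf E\,\mathrm{mst}(X_a\mid U^{-a})$. Since $U^{-a}\subseteq V_{i(a)}$, it suffices to bound $\sum_aG_a$. If $i(a)=K+1$, the optimal routes of $X_a$ show that $G_a\le2L_a$.

For $i\le K$, root a minimum spanning tree of $U_i$ at $r$. If $a$ is promoted and $i(a)=i$, the parent edges of the points in $X_a\setminus U^{-a}$ form a spanning tree of $X_a\cup U^{-a}$ with $U^{-a}$ contracted. These point sets are disjoint for different promoted pairs. Hence
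$$\sum_{a\text{ promoted},\ i(a)=i}\mathrm{mst}(X_a\mid U^{-a})\le\mathrm{mst}(U_i).$$
The coin of $a$ is independent of $X_a$ and $U^{-a}$. Taking expectations gives $\sum_{a:\,i(a)=i}G_a\le\sigma_i\,\mathbf E\,\mathrm{mst}(U_i)$, and (3) applies.

(c) The terms with $j=m$ sum to at most OPT, because $\beta_m$ is the least incremental cost available. For $j<m$, let $a=(k,j+1)$. If $\theta_a=1$, the term is zero. Otherwise $p_k\beta_j=P_a\theta_a$.

Put $d_t=d\big(t,(X_a\setminus\{t\})\cup U^{-a}\big)$. Then $d(t,Y_a)\le d_t$, and $d_t$ is independent of the event $t\in X_a$. So the expected term is at most $P_a\,\mathbf E\sum_{t\in X_a}d_t$. In the tree defining $\mathrm{mst}(X_a\mid U^{-a})$, each $t\in X_a\setminus U^{-a}$ has its own parent edge, of length at least $d_t$. The other points of $X_a$ have $d_t=0$. So the expected term is at most $G_a$. □

**(4) Routing** Flow will move from $Y_1$ to $Y_2$, then to $Y_3$, and so on to $r$.

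**Lemma 12** *Fix a scenario. Suppose that for every level $j$ and every $z\in Y_j$, with $\rho=d(z,Y_{j+1})$, there is a walk from $z$ to some $z'\in Y_{j+1}$ such that $d(z,z')\le31\rho$, the walk has length at most $\Gamma\rho$, and it uses installed cables of incremental cost at most $\beta_j$. Then each terminal $t$ can be routed at cost at most $2\Gamma\sum_j\beta_j\,d(t,Y_{j+1})$.*

**Proof:** Concatenate the walks, visiting $z_1=t,z_2,\dots,z_{m+1}=r$. Put $u_j=d(t,z_j)+d(t,Y_{j+1})$. Then $u_j\ge d(z_j,Y_{j+1})$, so the route costs at most $\Gamma\sum_j\beta_ju_j$.

Also $d(t,z_{j+1})\le32u_j$. Since $\beta_{j+1}\le\beta_j/64$,
$$\beta_{j+1}u_{j+1}\le\tfrac12\beta_ju_j+\beta_{j+1}\,d(t,Y_{j+2}).$$
Summing over $j$ and using $u_1=d(t,Y_2)$ gives the bound. □

### 4.3. Proportional instances

Here every scenario has the levels $j=1,\dots,K$, with $\beta_j=\delta_j$ and $i(j)=j$. Moreover $P_{kj}=w_k\sigma_j$, where $w_k=\min\{1,p_k\lambda_k\}$, and the rates $\theta_{kj}$ are nonincreasing in $j$.

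Draw the samples of each scenario nested, so that $X_{k1}\supseteq\dots\supseteq X_{kK}$, and put $X_{k,K+1}=\emptyset$. Promote all levels of scenario $k$ together, using one coin of bias $w_k$. Different scenarios are independent. Then $V_j=U_j$.

Let $V_j^{-k}$ be the set $V_j$ formed without scenario $k$, so that $Y_{kj}=X_{kj}\cup V_j^{-k}$. The *zone* of scenario $k$ at level $j$ is
$$Z_{kj}=\{z\in Y_{kj}:\ 2\,d(z,X_{k,j+1})<d(z,V_{j+1}^{-k})\}.$$
It is empty when $X_{k,j+1}$ is empty, and then nothing is built for it.

**Algorithm** For each $j$, install first-stage cables of type $j$ on a LAST from $V_j$ to $V_{j+1}$. For each $k$ and $j$, install level-$j$ cables on a LAST from $X_{kj}$ to $V_j$, and on a LAST from $Z_{kj}$ to $X_{k,j+1}$.

A zone may contain many points that were sampled by other scenarios. The next lemma shows that the scenario can nevertheless afford to connect all of it.

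**Lemma 13** *For each $j$, $\ \sum_kw_k\,\mathbf E\,\mathrm{mst}(Z_{kj}\mid X_{k,j+1})\le2\,\mathbf E\,\mathrm{mst}(V_j)$.*

**Proof:** The $k$-th spanning tree does not depend on the coin of scenario $k$. So the left side is the expectation of $\sum_{k\text{ promoted}}\mathrm{mst}(Z_{kj}\mid X_{k,j+1})$. We bound this sum for every outcome.

Write $\eta(z)=d(z,V_{j+1})$. If $k$ is promoted, then $Z_{kj}\subseteq V_j$, and $\eta(z)=d(z,X_{k,j+1})$ for all $z\in Z_{kj}$.

Let $k\ne k'$ be promoted. Take $z\in Z_{kj}$ and $z'\in Z_{k'j}$, and suppose by symmetry that $\eta(z)\ge\eta(z')$. Since $X_{k',j+1}\subseteq V_{j+1}^{-k}$,
$$d(z,z')\ \ge\ d(z,X_{k',j+1})-\eta(z')\ >\ 2\eta(z)-\eta(z')\ \ge\ \max\{\eta(z),\eta(z')\}.$$
Thus the zones of promoted scenarios are disjoint. Moreover, once $V_{j+1}$ is contracted, an edge between two different zones is strictly the longest side of its triangle with the contracted vertex.

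Let $Z$ be the union of these zones. The tree defining $\mathrm{mst}(Z\mid V_{j+1})$ then has no edge between different zones, so it splits into one tree per zone. Its edges from $Z_{kj}$ to the contracted vertex can be taken to end in $X_{k,j+1}$. Therefore the sum is at most $\mathrm{mst}(Z\mid V_{j+1})$. This is at most $2\,\mathrm{mst}(V_j)$, because a spanning tree of $V_j$ joins $Z$ to $r$. □

**Proof of Theorem 3:** The expected installation cost is $O(\mathrm{OPT})$, by Theorem 10, Lemma 11(a,b) and Lemma 13.

For the routing, take $z\in Y_{kj}$ and let $\rho=d(z,Y_{k,j+1})$. If $z\in Z_{kj}$, the LAST of the zone reaches $X_{k,j+1}$ within length $3\rho$.

Otherwise $d(z,V_{j+1})\le d(z,V^{-k}_{j+1})\le2\rho$. If $z\notin V_j$, follow the LAST from $X_{kj}$ to $V_j$, for length at most $6\rho$. We are now at a point of $V_j$ within $8\rho$ of $V_{j+1}$. The first-stage LAST reaches $V_{j+1}$ within a further $24\rho$.

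So Lemma 12 applies with $\Gamma=30$, and Lemma 11(c) bounds the expected routing cost by $O(\mathrm{OPT})$.

We never used $\sum_kp_k=1$. Multipliers $\mu_k$ can therefore be absorbed by replacing $p_k$ with $p_k\mu_k$ and $\lambda_k$ with $\lambda_k/\mu_k$. □

## 5. Arbitrary recourse menus

In general a scenario cannot afford to rebuild its zone. Instead, the first stage provides short paths between all pairs of its points.

**Theorem 14** *(Chechik and Wulff-Nilsen [4]) Given a metric on at most $n$ points and an integer $s\ge2$, one can find in polynomial time a graph on these points that preserves all distances within a factor $3s$, and whose length is $O(n^{1/s})$ times that of a minimum spanning tree.*

Take $s=\lceil2\log n/\log\log n\rceil$, so that $n^{1/s}\le\sqrt{\log n}$. Put $\alpha=3s$.

**Algorithm** Run steps (1)–(3) of Section 4.2, with all samples and coins independent. For each $i\le K$, install first-stage cables of type $i$ on the spanner of $V_i$ given by Theorem 14.

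In each scenario, write $W_j=V_{i(j)}$, so that $W_j\supseteq W_{j+1}$. Put $X_{m+1}=\emptyset$ and $W_{m+1}=\{r\}$. Install level-$j$ cables on a LAST from $X_j$ to $W_j\cup X_{j+1}$. For $j\ge2$, also install them on a LAST from $X_j$ to $W_{j-1}$.

**Proof of Theorem 2:** By Lemma 11(a), the spanners have expected cost $O(K\sqrt{\log n})\cdot\mathrm{OPT}$. Each LAST at level $j$ has length at most $2\,\mathrm{mst}(X_j\mid W_j)$. By Lemma 11(b), the LASTs have expected cost $O(K)\cdot\mathrm{OPT}$.

For the routing, take $z\in Y_j$ and let $\rho=d(z,Y_{j+1})$. Since $Y_{j+1}\subseteq W_j\cup X_{j+1}$, the first LAST takes $z$ to a point $z_1\in W_j\cup X_{j+1}$ within length $3\rho$. If $z_1\in Y_{j+1}$, we stop.

Otherwise $z_1\in W_j\setminus\{r\}$. In particular $i(j)\le K$, so $W_j$ has a spanner. Let $z'$ be a point of $Y_{j+1}$ nearest to $z_1$. Then $d(z_1,z')\le4\rho$ and $d(z,z')\le7\rho$. There are two cases.

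- If $z'\in W_{j+1}$, go from $z_1$ to $z'$ on the spanner of $W_j$.
- If $z'\in X_{j+1}$, the LAST from $X_{j+1}$ to $W_j$ joins $z'$ to some $z_2\in W_j$ within length $12\rho$. Then $d(z_1,z_2)\le16\rho$. Go from $z_1$ to $z_2$ on the spanner, and then along that LAST to $z'$.

Every cable used has incremental cost at most $\beta_j$. So Lemma 12 applies with $\Gamma=15+16\alpha$. By Lemma 11(c), the expected routing cost is $O(K\alpha)\cdot\mathrm{OPT}$. This proves the first statement.

For the single-cable problem, raise each $\delta^k$ to $\max\{\delta^k,\delta^0\}$. This increases the optimum by a factor of at most $\kappa$. Now every scenario has at most two levels, and $W_j=V_1$ at each of them.

At a level that is not the last, $Y_{j+1}=V_1\cup X_{j+1}$, so the walk stops at $z_1$. At the last level, the spanner is used only to reach $r$. We may therefore replace the spanner by a LAST from $V_1$ to $\{r\}$. All the bounds above then become $O(\mathrm{OPT})$ for the modified instance, which gives the ratio $O(\kappa)$. □

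## 6. Future work

For non-proportional instances with an unbounded number of first-stage types, the approximability lies between our $\Omega(\log n/\log\log n)$ and the $O(\log n)$ from tree embeddings. We have not closed this gap. It is also open whether the constant factor of Theorem 3 can be achieved together with a budget for each scenario.
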